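\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A short proof of plug-in efficiency\\for algorithm-agnostic variable importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a group of features for prediction can be measured by how much the best achievable predictiveness falls when the group is withheld. Inference on this quantity rests on a theorem of Williamson, Gilbert, Simon and Carone, according to which the plug-in estimator is asymptotically linear and efficient without debiasing. We give a simpler proof of this theorem. For asymptotic linearity, we expand only at the fitted prediction function and control both resulting errors with one consequence of the portmanteau theorem. For efficiency, we trap the oracle predictiveness between two bounds with the same derivative. The same two steps yield the companion theorems on cross-fitting and on complex predictiveness measures, and both results on the efficient influence function hold under fewer conditions. As in the original proof, the differentiability condition is understood in the Hadamard sense; we show by example that the theorem would be false under a strictly literal reading of that condition.

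\begin{center}{\small \textbf{Keywords:} variable importance; asymptotic linearity; efficient influence function; envelope theorem.}\end{center}
\end{abstract}

\section{Introduction}\label{sec:intro}

Investigators who predict an outcome from many features often want to know which of the features matter. One way to answer this question without reference to any particular algorithm is to compare the best prediction possible with and without the features of interest. Since the best prediction functions are unknown, they must be learned from data, often at a rate slower than $n^{-1/2}$. It is therefore not obvious that the resulting estimate of importance supports the usual confidence intervals.

\citet{williamson2021} showed that it does when predictiveness is measured by $R^2$. The main theorem of \citet{williamson2023}, hereafter WGSC, establishes asymptotic linearity and nonparametric efficiency for a general predictiveness measure. Their conditions were adopted by \citet{chen2023} for testing, and their decomposition of the error by \citet{wolock2025} for censored outcomes. Recent work applies their results as they stand \citep[see, e.g.,][]{singh2026,zhao2026}. We know of no earlier proof of the theorem that is simpler than the original.

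In that proof, the functional delta method is first applied at the oracle prediction function. This leaves a difference of differences, which is split in two. One part is handled by Lemma 19.24 of \citet{vandervaart2000}, and the other by linearizing at both the fitted and the oracle function. Efficiency requires a further three-term decomposition, a rate of continuity for the optimizer, and an appeal to \citet{frangakis2015} and \citet{luedtke2015}.

In this article, we show that most of these steps can be removed. The linearization error at the oracle function enters the original argument twice, with opposite signs, and so it never needs to be estimated. Once it is gone, so are the delta method step and the difference of differences. Two empirical errors remain, and one short lemma, which we prove, disposes of both. Efficiency then follows from the definition of a maximizer, with no rate required.

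The tools we use are classical, and our contribution is their arrangement, together with an example that delimits the theorem. Expanding at a fitted function is the approach of \citet[Theorem 3]{hubbard2016} to data-adaptive parameters. Theirs is the closest earlier argument, although it assumes that the linearization error is negligible, which here must be proved. Our lemma is the zero-limit case of the extended continuous mapping theorem (\citealp[Theorem 5.5]{billingsley1968}; \citealp[Theorem 18.11]{vandervaart2000}), and continuous mapping also underlies the textbook proofs of the delta method and of Lemma 19.24. The two-sided bound for efficiency is the usual device behind envelope theorems \citep{danskin1967,milgrom2002}; see \citet{shapiro1991} for the use of such theorems in statistics.

We set notation in Section~\ref{sec:vimp}, and state the main theorem and its cross-fitted version in Section~\ref{sec:est}. Complex predictiveness measures are treated in Section~\ref{sec:complex}, and Section~\ref{sec:discussion} contains closing remarks. All proofs are in the Supplementary Material that follows the references.

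\section{Variable importance}\label{sec:vimp}

\subsection{Data structure and notation}\label{sec:notation}

The data are independent copies $Z_1,\ldots,Z_n$ of $Z=(X,Y)\in\mathbb{R}^p\times\mathbb{R}$, with distribution $P_0$ in a nonparametric model $\mathcal{M}$. We write $Pg:=\int g\,dP$, and denote by $\delta_z$ the point mass at $z$, by $P_n$ the empirical distribution, and by $H_n:=n^{1/2}(P_n-P_0)$ the empirical process. A \emph{tilt} of $P_0$ is a distribution $dP_\epsilon=(1+\epsilon u)\,dP_0$, where the score $u$ is bounded, $P_0u=0$ and $|\epsilon|$ is small. All we need of $\mathcal{M}$ is that it contain the empirical distributions and the tilts. We set $\mathcal{R}:=\{c(P_1-P_2):c\geq0,\ P_1,P_2\in\mathcal{M}\}$, identify each element of $\mathcal{R}$ with its distribution function, and let $\|\cdot\|_\infty$ be the supremum norm of that function. Where suprema fail to be measurable, $\Pr$ and $o_P$ refer to outer probability.

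A function $\phi$ with $P_0\phi=0$ and $P_0\phi^2<\infty$ is the nonparametric efficient influence function (EIF) of a parameter if, along every tilt, the parameter has derivative $P_0(\phi u)$ at $\epsilon=0$. An estimator is nonparametric efficient if and only if its error equals $P_n\phi+o_P(n^{-1/2})$ for this $\phi$ \citep[Section 25.3 and Lemma 25.23]{vandervaart2000}. The tilts are also the submodels used by WGSC.

\subsection{Oracle predictiveness and variable importance}

Let $\mathcal{F}$ be a class of prediction functions with norm $\|\cdot\|_\mathcal{F}$, and let $V(f,P)$ measure how well $f$ predicts under $P$. We write $f_P$ for a maximizer of $V(\cdot,P)$ over $\mathcal{F}$, and $f_0$ for $f_{P_0}$. The \emph{oracle predictiveness} is $v_0:=V(f_0,P_0)$. The importance of the features indexed by $s\subseteq\{1,\ldots,p\}$ is $v_0-v_{0,s}$, where $v_{0,s}$ is the oracle predictiveness over the subclass of functions that ignore these features. Since $\mathcal{F}$ is arbitrary and the expansions below can be subtracted, it suffices to study $v_0$.

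\section{Estimation and inference}\label{sec:est}

\subsection{Plug-in estimation}

Given an estimator $f_n\in\mathcal{F}$ of $f_0$, the plug-in estimator of $v_0$ is $v_n:=V(f_n,P_n)$. Let $\dot V(f,P_0;h)$ be the G\^ateaux derivative of $V(f,\cdot)$ at $P_0$ along $h\in\mathcal{R}$, and set
\[
\phi_f(z):=\dot V(f,P_0;\delta_z-P_0)\ ,\qquad \phi_0:=\phi_{f_0}\ ,\qquad g_n:=\phi_{f_n}-\phi_0\ .
\]
These functions are taken to be measurable. We will regard $v_n$ first as an estimator of $V(f_n,P_0)$, the true predictiveness of the fitted function, and compare the latter with $v_0$ only at the end.

\subsection{Large-sample properties}\label{sec:inf}

The conditions are those of WGSC, whose labels we keep.
\begin{enumerate}
\item[(A1)] (\emph{optimality}) For some $C>0$, every sequence $f_j\to f_0$ in $\mathcal{F}$ eventually satisfies $|V(f_j,P_0)-v_0|\leq C\|f_j-f_0\|_\mathcal{F}^2$.
\item[(A2)] (\emph{differentiability}) For some $\delta>0$, whenever $\epsilon_j\to0$ and $h_j\in\mathcal{R}$ converges in $\|\cdot\|_\infty$ to a direction $h$,
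\[
\sup_{f\in\mathcal{F}:\|f-f_0\|_\mathcal{F}<\delta}\left|\frac{V(f,P_0+\epsilon_jh_j)-V(f,P_0)}{\epsilon_j}-\dot V(f,P_0;h_j)\right|\longrightarrow0\ .
\]
\item[(A3)] (\emph{continuity of optimization}) For every $h\in\mathcal{R}$, $\|f_{P_0+\epsilon h}-f_0\|_\mathcal{F}=O(\epsilon)$.
\item[(A4)] (\emph{continuity of derivative}) For every $h\in\mathcal{R}$, $\dot V(f,P_0;h)\to\dot V(f_0,P_0;h)$ as $f\to f_0$ in $\mathcal{F}$.
\item[(B1)] (\emph{minimum rate of convergence}) $\|f_n-f_0\|_\mathcal{F}=o_P(n^{-1/4})$.
\item[(B2)] (\emph{weak consistency}) $P_0g_n^2=o_P(1)$.
\item[(B3)] (\emph{limited complexity}) With probability tending to one, $g_n$ lies in a fixed $P_0$-Donsker class $\mathcal{G}_0$.
\end{enumerate}
In (A2) and (A3), we only need perturbations of $P_0$ that lie in $\mathcal{M}$.

WGSC describe (A2) as locally uniform Hadamard differentiability. Their proof uses two features of this notion that their printed condition does not express, and we take both to be part of (A2).
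\begin{enumerate}
\item[(i)] \emph{The derivative is an integral.} For $f$ near $f_0$ and $P$ an empirical distribution or a tilt, $\dot V(f,P_0;P-P_0)=P\phi_f$; in particular, $P_0\phi_f=0$. Also $P_0\phi_0^2<\infty$, as for any influence function. WGSC use this representation to write a difference of derivatives as $(P_n-P_0)g_n$, and to read off the EIF from point masses.
\item[(ii)] \emph{The directions support the limit of $H_n$.} The direction $h$ may be any element of $\mathcal{R}$, or of some set containing almost every path of the $P_0$-Brownian bridge. This is a hypothesis of the functional delta method \citep[Theorem 20.8]{vandervaart2000}, with which the original proof begins. The printed condition mentions only $h\in\mathcal{R}$.
\end{enumerate}
Both features follow from the textbook definition of Hadamard differentiability, and the theorem is false if either is dropped; see Section~\ref{sec:details}.

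\begin{thm}[WGSC, Theorem 1]\label{thm:main}
Under (A1)--(A2) and (B1)--(B3),
\[
v_n-v_0=\frac1n\sum_{i=1}^n\phi_0(Z_i)+o_P(n^{-1/2})\ .
\]
Under (A2)--(A4), $\phi_0$ is the nonparametric EIF of $P\mapsto V(f_P,P)$ at $P_0$. Under all seven conditions, $v_n$ is therefore nonparametric efficient.
\end{thm}

Each claim comes from one inequality. Define the worst linearization error
\[
\rho(P):=\sup_{f\in\mathcal{F}:\|f-f_0\|_\mathcal{F}<\delta}\big|V(f,P)-V(f,P_0)-\dot V(f,P_0;P-P_0)\big|\ ,
\]
so that the display in (A2) reads $\rho(P_0+\epsilon_jh_j)=o(\epsilon_j)$. By (i), $\dot V(f_n,P_0;P_n-P_0)=P_n\phi_0+(P_n-P_0)g_n$. Hence, whenever $\|f_n-f_0\|_\mathcal{F}<\delta$,
\begin{equation}\label{eq:one}
\big|V(f_n,P_n)-V(f_n,P_0)-P_n\phi_0\big|\ \leq\ \rho(P_n)+|(P_n-P_0)g_n|\ .
\end{equation}
This gives asymptotic linearity. Next, because $f_P$ is optimal under $P$ and $f_0$ is optimal under $P_0$,
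\begin{equation}\label{eq:two}
V(f_0,P)-V(f_0,P_0)\ \leq\ V(f_P,P)-v_0\ \leq\ V(f_P,P)-V(f_P,P_0)\ .
\end{equation}
Within each outer expression only the distribution changes, so that (A2) applies directly. This gives the EIF.

The proof yields slightly more than is stated. In contrast to the original derivation of the EIF, it does not use (A1), and it needs only $o(1)$ in place of $O(\epsilon)$ in (A3). It also shows that $v_n=V(f_n,P_0)+P_n\phi_0+o_P(n^{-1/2})$ under (A2), (B2), (B3) and $\|f_n-f_0\|_\mathcal{F}=o_P(1)$. In that setting, the expansion in Theorem~\ref{thm:main} holds if and only if $v_0-V(f_n,P_0)=o_P(n^{-1/2})$.

\subsection{Implementation based on cross-fitting}

Cross-fitting removes the need for (B3) \citep{zheng2011,chernozhukov2018}. Fix $K\geq2$ and, independently of the data, divide the indices into $K$ folds whose sizes satisfy $n_k/n\to1/K$ in probability, as happens with independent uniform fold labels. Let $P_{k,n}$ be the empirical distribution of fold $k$, let $f_{k,n}$ be fitted on the other folds, and set $g_{k,n}:=\phi_{f_{k,n}}-\phi_0$. The cross-fitted estimator is $v_n^*:=K^{-1}\sum_{k=1}^KV(f_{k,n},P_{k,n})$. Conditions (B1') and (B2') require (B1) and (B2) of $f_{k,n}$ and $g_{k,n}$ for every $k$.

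\begin{thm}[WGSC, Theorem 2]\label{thm:cv}
Under (A1)--(A2) and (B1')--(B2'), $v_n^*-v_0=P_n\phi_0+o_P(n^{-1/2})$. With (A3)--(A4) in addition, $v_n^*$ is nonparametric efficient.
\end{thm}

\section{Extensions to more complex settings}\label{sec:complex}

In problems with missing or counterfactual outcomes, $V(f,P_n)$ may be undefined, so that (A2) is unavailable. It is then still useful to know that the EIF can be computed with the prediction function held at $f_0$. Inequality \eqref{eq:two} settles this as well, under the following condition.
\begin{enumerate}
\item[(A5')] Along every regular univariate submodel $\{P_\epsilon\}$ through $P_0$ whose score lies in a given dense subset of $\{u\in L_2(P_0):P_0u=0\}$, the maximizer $f_\epsilon:=f_{P_\epsilon}$ belongs to $\mathcal{F}$ for small $\epsilon$, and
\[
V(f_\epsilon,P_\epsilon)-V(f_\epsilon,P_0)=V(f_0,P_\epsilon)-V(f_0,P_0)+o(\epsilon)\ .
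\]
\end{enumerate}

\begin{thm}\label{thm:eif}
Suppose that (A5') holds and that $P\mapsto V(f_0,P)$ is pathwise differentiable at $P_0$. Then $P\mapsto V(f_P,P)$ has the same derivative along each submodel in (A5'), and hence the same EIF.
\end{thm}

Condition (A5') consists of conditions (A5a) and (A5c) of WGSC. Their Theorem 3 also assumes (A5b), that $\epsilon\mapsto V(f_\epsilon,P_0)$ is differentiable near zero. That assumption is thus unnecessary.

\section{Discussion}\label{sec:discussion}

We have derived the three theorems of WGSC from inequalities \eqref{eq:one} and \eqref{eq:two}. The argument separates two roles of optimality. That $f_0$ is a maximizer is the reason it makes no contribution to the EIF. The quadratic bound (A1) serves only to turn a rate for $f_n$ into a rate for its loss of predictiveness. We have not revisited the verification of the conditions for particular predictiveness measures, nor inference under zero importance, where the influence function of the contrast can vanish.

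{\small
\begin{thebibliography}{99}
\bibitem[Billingsley(1968)]{billingsley1968} Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
\bibitem[Chen et al.(2023)]{chen2023} Chen, G., Y. Jia, G. Wang, and C. Zou (2023). Zipper: addressing degeneracy in algorithm-agnostic inference. arXiv:2306.16852.
\bibitem[Chernozhukov et al.(2018)]{chernozhukov2018} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal 21}, C1--C68.
\bibitem[Danskin(1967)]{danskin1967} Danskin, J. M. (1967). \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer.
\bibitem[Frangakis et al.(2015)]{frangakis2015} Frangakis, C. E., T. Qian, Z. Wu, and I. D\'iaz (2015). Deductive derivation and Turing-computerization of semiparametric efficient estimation. \emph{Biometrics 71}, 867--874.
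\bibitem[Hubbard et al.(2016)]{hubbard2016} Hubbard, A. E., S. Kherad-Pajouh, and M. J. van der Laan (2016). Statistical inference for data adaptive target parameters. \emph{The International Journal of Biostatistics 12}, 3--19.
\bibitem[Luedtke et al.(2015)]{luedtke2015} Luedtke, A. R., M. Carone, and M. J. van der Laan (2015). Discussion of Frangakis et al. (2015). \emph{Biometrics 71}, 875--879.
\bibitem[Milgrom and Segal(2002)]{milgrom2002} Milgrom, P. and I. Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica 70}, 583--601.
\bibitem[Shapiro(1991)]{shapiro1991} Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research 30}, 169--186.
\bibitem[Singh et al.(2026)]{singh2026} Singh, A., L. Pennella, E. Kabir, and X. Shen (2026). Variable importance identification through lazy training for binary classification. arXiv:2607.22979.
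\bibitem[Steele(1986)]{steele1986} Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{The Annals of Statistics 14}, 753--758.
\bibitem[van der Vaart(2000)]{vandervaart2000} van der Vaart, A. W. (2000). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[van der Vaart and Wellner(1996)]{vdvw1996} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Williamson et al.(2021)]{williamson2021} Williamson, B. D., P. B. Gilbert, M. Carone, and N. Simon (2021). Nonparametric variable importance assessment using machine learning techniques. \emph{Biometrics 77}, 9--22.
\bibitem[Williamson et al.(2023)]{williamson2023} Williamson, B. D., P. B. Gilbert, N. R. Simon, and M. Carone (2023). A general framework for inference on algorithm-agnostic variable importance. \emph{Journal of the American Statistical Association 118}, 1645--1658. We refer to the text of arXiv:2004.03683.
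\bibitem[Wolock et al.(2025)]{wolock2025} Wolock, C. J., P. B. Gilbert, N. Simon, and M. Carone (2025). Assessing variable importance in survival analysis using machine learning. \emph{Biometrika 112}. arXiv:2311.12726.
\bibitem[Zhao and Williamson(2026)]{zhao2026} Zhao, Y. and B. D. Williamson (2026). Bridging extrinsic and intrinsic variable importance. arXiv:2608.00247.
\bibitem[Zheng and van der Laan(2011)]{zheng2011} Zheng, W. and M. J. van der Laan (2011). Cross-validated targeted minimum-loss-based estimation. In \emph{Targeted Learning}, pp. 459--474. Springer.
\end{thebibliography}
}

\newpage
\section*{SUPPLEMENTARY MATERIAL}

\section{Proof of theorems}\label{sec:proofs}

We use two textbook facts about weak convergence, which we denote by $\rightsquigarrow$.
\begin{enumerate}
\item[(F1)] If $W_n\rightsquigarrow W$ in a metric space, then $\limsup_n\Pr(W_n\in D)\leq\Pr(W\in D)$ for every closed set $D$ \citep[Lemma 18.9]{vandervaart2000}.
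\item[(F2)] By definition, $\mathcal{G}$ is $P_0$-Donsker if $H_n$ converges weakly in $\ell^\infty(\mathcal{G})$ to a tight limit, the $P_0$-Brownian bridge. Almost every path of this limit is $L_2(P_0)$-continuous \citep[Lemma 18.15]{vandervaart2000}. The indicators of the orthants $(-\infty,z]$ form such a class \citep[Example 2.5.4]{vdvw1996}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lem}\label{lem:zero}
Let $W_n\rightsquigarrow W$ in a metric space, and let $q_n$ be nonrandom $[0,\infty]$-valued maps, each defined on a set containing the range of $W_n$. Suppose that, for almost every value $h$ of $W$, $q_{n_j}(h_j)\to0$ whenever $n_j\to\infty$ and $h_j\to h$ with $h_j$ in the domain of $q_{n_j}$. Then $q_n(W_n)=o_P(1)$.
\end{lem}

\begin{proof}
Fix $\eta>0$, and let $D_m$ be the closure of $\bigcup_{n\geq m}\{q_n>\eta\}$. These sets decrease. A point in all of them is a limit of points $h_j$ with $q_{n_j}(h_j)>\eta$ and $n_j\geq j$, and so $\Pr(W\in\bigcap_mD_m)=0$. By (F1), $\limsup_n\Pr\{q_n(W_n)>\eta\}\leq\Pr(W\in D_m)$, which tends to zero as $m\to\infty$.
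\end{proof}

\noindent\emph{Asymptotic linearity.} We may add the zero function to $\mathcal{G}_0$. By (B2), there are constants $a_n\to0$ such that $\Pr(P_0g_n^2>a_n)\to0$. By \eqref{eq:one}, (B1) and (B3), with probability tending to one,
\[
n^{1/2}\big|v_n-V(f_n,P_0)-P_n\phi_0\big|\ \leq\ n^{1/2}\rho(P_0+n^{-1/2}H_n)+\sup_{g\in\mathcal{G}_0:\,P_0g^2\leq a_n}|H_ng|\ .
\]
Both terms on the right have the form $q_n(H_n)$, and both are $o_P(1)$ by (F2) and Lemma~\ref{lem:zero}. For the first, index $H_n$ by orthants; the hypothesis of the lemma is then (A2) with $\epsilon_j=n_j^{-1/2}$. For the second, index $H_n$ by $\mathcal{G}_0$; then $q_{n_j}(h_j)\leq\sup_{\mathcal{G}_0}|h_j-h|+q_{n_j}(h)\to0$, because almost every bridge path $h$ vanishes and is continuous at $g=0$.

Finally, the bound in (A1) holds on a ball around $f_0$, as otherwise functions violating it would converge to $f_0$. By (B1), $V(f_n,P_0)=v_0+o_P(n^{-1/2})$, and the first claim follows.

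\medskip
\noindent\emph{Efficiency.} Take a tilt $P_\epsilon=P_0+\epsilon h$, where $dh=u\,dP_0$ and thus $h\in\mathcal{R}$. With $P=P_\epsilon$ in \eqref{eq:two}, and since $f_{P_\epsilon}\to f_0$ by (A3), we have for small $|\epsilon|$ that
\[
\epsilon\dot V(f_0,P_0;h)-\rho(P_\epsilon)\ \leq\ V(f_{P_\epsilon},P_\epsilon)-v_0\ \leq\ \epsilon\dot V(f_{P_\epsilon},P_0;h)+\rho(P_\epsilon)\ .
\]
By (A2) and (A4), both bounds equal $\epsilon\dot V(f_0,P_0;h)+o(\epsilon)$. By (i), $\epsilon\dot V(f_0,P_0;h)=P_\epsilon\phi_0=\epsilon P_0(\phi_0u)$. Hence $\phi_0$ is the EIF. \qed

\subsection{Proof of Theorem \ref{thm:cv}}

Apply \eqref{eq:one} with $(f_{k,n},P_{k,n},g_{k,n})$ in place of $(f_n,P_n,g_n)$. We showed above, from (A2) alone, that $n^{1/2}\rho(P_n)=o_P(1)$. Given the fold labels, $P_{k,n}$ is distributed as $P_{n_k}$, and so $n_k^{1/2}\rho(P_{k,n})=o_P(1)$. Given the labels and the data in the other folds, $n_k^{1/2}(P_{k,n}-P_0)g_{k,n}$ has mean zero and variance $P_0g_{k,n}^2$. Its absolute value therefore exceeds $\eta>0$ with probability at most $E\min(1,\eta^{-2}P_0g_{k,n}^2)$, which tends to zero by (B2'). With (A1) and (B1'), this gives $V(f_{k,n},P_{k,n})-v_0=P_{k,n}\phi_0+o_P(n^{-1/2})$. We average over $k$ and note that
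\[
\frac1K\sum_{k=1}^KP_{k,n}\phi_0-P_n\phi_0=\sum_{k=1}^K\Big(\frac1K-\frac{n_k}{n}\Big)P_{k,n}\phi_0=o_P(1)\,O_P(n^{-1/2})\ .
\]
The EIF was identified in Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:eif}}

Condition (A5') says that the two ends of \eqref{eq:two} at $P=P_\epsilon$ differ by $o(\epsilon)$. Hence $V(f_\epsilon,P_\epsilon)=V(f_0,P_\epsilon)+o(\epsilon)$. \qed

\section{Additional technical details}\label{sec:details}

This section justifies our reading of (A2). Nothing in it is used in the proofs above.

\subsection{Hadamard differentiability implies (i) and (ii)}

In the textbook definition \citep[Section 20.2]{vandervaart2000}, applied in the space of bounded functions, the limit $h$ is unrestricted and the derivative is linear and continuous. The first property gives (ii). By the second, $\phi_f$ is bounded, since $\|\delta_z-P_0\|_\infty\leq1$. If $Q_m$ is the empirical distribution of $m$ draws from any $P\in\mathcal{M}$, linearity gives $\dot V(f,P_0;Q_m-P_0)=Q_m\phi_f$. Letting $m\to\infty$, with the Glivenko--Cantelli theorem on the left and the law of large numbers on the right, gives (i).

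\subsection{Neither (i) nor (ii) can be dropped}

Let $\mathcal{M}$ consist of all distributions on $(0,1]\times\mathbb{R}$, and let $X$ be uniform under $P_0$. Fix $f_0\in\mathcal{F}$ and, for a functional $T$, take
\[
V(f,P):=T(P)-\|f-f_0\|_\mathcal{F}^2\ ,\qquad f_n:=f_0\ .
\]
Then $f_P=f_0$, the derivative does not depend on $f$, and $g_n=0$. Thus (A1), (A3), (A4) and (B1)--(B3) all hold, and $v_n-v_0=T(P_n)-T(P_0)$.

For (i), let $T(P)$ be the total mass of the atoms of $P$. This is linear in $P$, so the expression in (A2) is identically zero, and yet $v_n-v_0=1$ for every $n$. For (ii), we exploit the fact that elements of $\mathcal{R}$ have bounded variation, whereas the Brownian bridge does not.

\begin{prop}
There is a functional $T$ for which (A2) holds for all directions $h\in\mathcal{R}$ with $\dot V\equiv0$, so that (i) holds with $\phi_0=0$, but $\Pr\{n^{1/2}(v_n-v_0)>1/10\}>1/2$ for every $n\geq2^8$.
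\end{prop}

\begin{proof}
For $N\in\mathcal{N}:=\{2^8,2^9,\ldots\}$, let $I_{N,i}:=((i-1)/N,i/N]\times\mathbb{R}$ and
\[
S_N(h):=N^{-1/2}\sum_{i=1}^N|h(I_{N,i})|\ .
\]
Each $S_N$ is a $\|\cdot\|_\infty$-continuous seminorm, and $S_N(h)\leq2cN^{-1/2}$ when $h=c(P_1-P_2)$. If $P$ is a distribution with exactly $m$ support points and $2^8\leq m<\infty$, set
\[
T(P):=\min\{S_N(P-P_0):N\in\mathcal{N},\ N\leq m\}\ .
\]
Set $T:=0$ at every other argument, including $P_0$.

We first check (A2). Let $\epsilon_j\to0$ and $h_j\to h=c(P_1-P_2)$, and fix $N\in\mathcal{N}$. A distribution with $m$ support points is at distance at least $1/(2m)$ from $P_0$. So, for large $j$, either $T(P_0+\epsilon_jh_j)=0$ or $P_0+\epsilon_jh_j$ has at least $N$ support points. In both cases,
\[
0\ \leq\ T(P_0+\epsilon_jh_j)/|\epsilon_j|\ \leq\ S_N(h_j)\ \longrightarrow\ S_N(h)\ \leq\ 2cN^{-1/2}\ .
\]
As $N$ is arbitrary, the ratio tends to zero, as required.

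Almost surely, $P_n$ has $n$ support points, and so $n^{1/2}(v_n-v_0)=\min\{S_N(H_n):N\in\mathcal{N},\ N\leq n\}$. Fix such an $N$. The centered variable $U:=H_n(I_{N,i})$ has variance $\sigma^2=N^{-1}(1-N^{-1})\geq1/(2N)\geq1/(2n)$, and $EU^4\leq3\sigma^4+\sigma^2/n\leq5\sigma^4$. By H\"older's inequality, $E|U|\geq\sigma^3/(EU^4)^{1/2}\geq(10N)^{-1/2}$, whence $E\,S_N(H_n)\geq10^{-1/2}>3/10$.

By the Efron--Stein inequality \citep{steele1986}, a function of $n$ independent variables that changes by at most $b$ when one of them is replaced has variance at most $nb^2/2$. For $S_N(H_n)$ we may take $b=2(Nn)^{-1/2}$, so its variance is at most $2/N$. Chebyshev's inequality gives $\Pr\{S_N(H_n)\leq1/10\}\leq50/N$, and the sum of these bounds over $N\in\mathcal{N}$ is $100/256<1/2$.
\end{proof}

\end{document}
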